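\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\barPsi}{\overline{\Psi}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Dependence-Adaptive Bounds on the False Discovery Rate
in Two-Sided Gaussian Mean Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

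\begin{abstract}
\citet{GS26} bounded the false discovery rate (FDR) of the Benjamini--Hochberg
(BH) procedure for correlated two-sided Gaussian tests in terms of the
conditional variances of the statistics, from both sides for $z$-tests and from
above for $t$-tests. Their proof rests on a theory of positive tail dependence
and on separate analytic results about noncentral distributions. This paper
gives a short, self-contained proof of the same theorem. After a suitable
conditioning, all the $p$-values are monotone functions of one variable, and
that variable has a nonincreasing density because $\cosh$ increases on the
positive half-line. The upper bounds for $z$- and $t$-tests then follow from a
single argument. The same two lemmas also give the FDR guarantees of the
shifted, generalized shifted and confidence-bound shifted BH procedures.
\end{abstract}

\section{Introduction}\label{sec:introduction}

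The step-up procedure of \citet{BH95} controls the false discovery rate (FDR)
when the $p$-values are independent and, more generally, when they are
positively regression dependent \citep{BY01,Sarkar02}. Two-sided tests of
correlated Gaussian means need not meet either condition. Indeed, the
Benjamini--Hochberg (BH) procedure can exceed its nominal level $\alpha$ for
such tests \citep{Dobriban26}, and the ratio of its FDR to $\alpha$ can be
arbitrarily large \citep{Lei26}, although the worst-case FDR is
$O\{\alpha\log(1/\alpha)\}$ \citep{Wei26}.

For a specified correlation matrix, \citet[Theorem~3.1]{GS26} obtained explicit
bounds that depend only on the conditional variance $\tau_i$ of each null
statistic given the others. These bounds come at the end of a line of work.
\citet{Sarkar23} and \citet{SZ25} divided the $i$th squared statistic by
$\tau_i$ and proved FDR control for the resulting shifted BH procedures.
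\citet{GS25} abstracted the underlying property, now called positive tail
dependence under the null (PTDN). The proof of the upper bounds in \citet{GS26}
combines a leave-one-out formula summed by parts, a general FDR theorem under
PTDN, a minorant construction, a concavity result for noncentral distributions,
and a further monotonicity result for $t$-tests. The last of these is the
hardest step, because the common variance estimate enters every $p$-value.
\citet{Sarkar23} handles it with a Poisson mixture expansion, total positivity
of chi-square tails, Kimball's inequality and a concavity lemma for $F$
distributions. We know of no other route to the theorem in the literature.

The present paper replaces this chain by two short lemmas. First, for $t$-tests
we condition on $\bs X_{-i}$ together with $V+X_i^2/\tau_i$, where $V$ is the
sum of squares that estimates the scale. Only one variable is then left random.
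When $X_i^2$ grows, $V$ shrinks, so all the $p$-values fall together. As a
result, $t$-tests need no separate FDR argument. Second, the concavity of the
shift function that appears in the bounds needs no calculation of its own, since
that function is the average of the conditional distribution functions already
at hand. The only distribution theory used for the main theorem is the
conditional law of a Gaussian coordinate and the independence of the sum and the
ratio of two independent chi-square variables.

Several ingredients are borrowed. Rescaling by $\tau_i$ and conditioning on
$\bs X_{-i}$ are due to \citet{Sarkar23}, whose Lemmas~2 and~3 essentially
contain the $z$-test case of our Lemma~\ref{lem:cond}. The $\cosh$ form of the
likelihood ratio is classical, and appears in this problem in \citet{Lei26}.
Lemma~\ref{lem:count} is Lemma~3.2(i) of \citet{BR08}, with their argument
applied to a concave distribution function. Conditioning on a pooled sum of
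squares is used by \citet[Section~3.2]{FL22}. They fix the residual of
$\bs X_{-i}$ regressed on $X_i$, and observe that the two-sided $t$-statistics
move together when the correlation matrix is diagonal. Our choice of
conditioning keeps that monotonicity for every positive definite correlation
matrix. The linear comparisons of critical constants, and the leave-one-out step
for the lower bound, are those of \citet{GS25,GS26}.

Section~\ref{sec:tools} fixes notation and proves the two lemmas.
Section~\ref{sec:bounds} deduces the main theorem. Section~\ref{sec:shifted},
which is not needed for that theorem, treats shifted procedures and estimated
correlations, and Section~\ref{sec:discussion} closes with some comments.

\section{Conditioning Machinery}\label{sec:tools}

\subsection{The testing problem}\label{subsec:setting}

Let $\bs\Sigma$ be a positive definite $d\times d$ correlation matrix, and let
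$\tau_i=1/(\bs\Sigma^{-1})_{ii}\in(0,1]$. We test $H_i:\mu_i=0$ against
$\mu_i\ne0$ for $i=1,\ldots,d$, and write $\cI_0=\{i:\mu_i=0\}$. The nonzero
means are arbitrary. There are two settings.
\begin{itemize}
\item For \emph{$z$-tests}, $\bs X\sim N_d(\bs\mu,\bs\Sigma)$. We put $V=1$ and
let $\barPsi$ be the survival function of $\chi_1^2$.
\item For \emph{$t$-tests}, $\bs X\sim N_d(\bs\mu,\sigma^2\bs\Sigma)$ and
$V\sim\sigma^2\chi_\nu^2$ are independent, with $\nu>0$. We let $\barPsi$ be the
survival function of the ratio $\chi_1^2/\chi_\nu^2$ of independent chi-square
variables. Replacing $(\bs X,V)$ by $(\bs X/\sigma,V/\sigma^2)$, we take
$\sigma=1$.
\end{itemize}
In both settings the $p$-values are $P_j=\barPsi(X_j^2/V)$, and $P_i$ is uniform
for $i\in\cI_0$. For $\tau>0$, the \emph{shift function}
\[
F_\tau(u)=\barPsi\{\tau\barPsi^{-1}(u)\}
\]
is a continuous increasing bijection of $[0,1]$. Directly from the definition,
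$F_1$ is the identity, $F_s\circ F_\tau=F_{s\tau}$, and $F_\tau(u)\ge u$ when
$\tau\le1$. As in \citet{GS26}, $F_\tau$ is also written $G_\tau$ for $z$-tests
and $H_\tau$ for $t$-tests.

The BH procedure at level $\alpha\in(0,1)$ makes
\[
R=\max\bigl\{r\in\{0,\ldots,d\}:\ \#\{j:P_j\le r\alpha/d\}\ge r\bigr\}
\]
rejections, namely of the $H_j$ with $P_j\le R\alpha/d$. The count $R$ is
nonincreasing in each $p$-value. With the convention $0/0=0$,
\begin{equation}\label{eq:fdr}
\FDR_{\BH}=\sum_{i\in\cI_0}\E(D_i),
\qquad D_i=\frac{\Ind\{P_i\le R\alpha/d\}}{R}.
\end{equation}
We use repeatedly that if $C$ is concave and $C(0)=0$, then $C(u)/u$ is
nonincreasing in $u>0$.

\subsection{Two basic lemmas}\label{subsec:lemmas}

Fix $i\in\cI_0$, let $\bs X_{-i}$ be $\bs X$ without its $i$th coordinate, and
put
\[
Y=\frac{X_i^2}{\tau_i},\qquad
U=\barPsi(Y/V)=F_{\tau_i}^{-1}(P_i),\qquad
W=\begin{cases}
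\bs X_{-i}&\text{for $z$-tests},\\
(\bs X_{-i},S)&\text{for $t$-tests},
\end{cases}
\]
where $S=Y+V$.

\begin{lemma}\label{lem:cond}
Given $W$, each of $P_1,\ldots,P_d$ is a nondecreasing function of $U$, and $U$
has a nonincreasing density on $(0,1)$.
\end{lemma}

\begin{proof}
Write $q=\barPsi^{-1}$, a decreasing function. Given $W$, solving $Y/V=q(U)$
shows that $Y=y(U)$, where
\[
y(u)=q(u)\quad\text{for $z$-tests},\qquad
y(u)=\frac{S\,q(u)}{1+q(u)}\quad\text{for $t$-tests}.
\]
In both cases $y$ is decreasing. Hence $V$, which equals $1$ or $S-y(U)$, is
nondecreasing in $U$, and so is $P_j=\barPsi(X_j^2/V)$ for $j\ne i$. So also is
$P_i=F_{\tau_i}(U)$.

For the density, first condition on $\bs X_{-i}$ alone. Then
$X_i/\sqrt{\tau_i}$ is $N(m,1)$ for some $m=m(\bs X_{-i})$, independently of
$V$, and the law of $V$ is unchanged. The standard normal density satisfies
$\phi(x-m)+\phi(x+m)=2\phi(x)e^{-m^2/2}\cosh(mx)$. Therefore the law of $(Y,V)$
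has likelihood ratio
\[
\ell(Y)=e^{-m^2/2}\cosh\bigl(m\sqrt Y\bigr)
\]
with respect to its law when $m=0$, and $\ell$ is nondecreasing. When $m=0$, we
have $Y\sim\chi_1^2$, so $U$ is uniform. For $t$-tests it is then also
independent of $S$, because the ratio and the sum of independent chi-square
variables are independent. By Bayes' formula, for general $m$ the density of $U$
given $W$ is thus proportional to $\ell\{y(u)\}$, which is nonincreasing in $u$.
\end{proof}

By Lemma~\ref{lem:cond}, $C_W(u)=\Prb(U\le u\mid W)$ is concave on $[0,\infty)$
and vanishes at $0$. Since $P_i$ is uniform,
\begin{equation}\label{eq:average}
\E\{C_W(u)\}=\Prb\{P_i\le F_{\tau_i}(u)\}=F_{\tau_i}(u),\qquad 0\le u\le1.
\end{equation}
In particular, $F_{\tau_i}$ is concave, being an average of concave functions.

\begin{lemma}\label{lem:count}
Let $U$ be any random variable in $(0,1)$ whose distribution function $C$ is
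concave on $[0,\infty)$, and let $g:(0,1)\to\{0,\ldots,d\}$ be nonincreasing.
Then, for every $a>0$,
\[
\E\left[\frac{\Ind\{U\le a\,g(U)\}}{g(U)}\right]\le C(a).
\]
\end{lemma}

\begin{proof}
We may assume that $B=\{u\in(0,1):u\le a\,g(u)\}$ is nonempty. Let
$k=g(u_0)\ge1$, with $u_0\in B$, be the least value of $g$ on $B$. Every
$u\in B$ satisfies $u\le ka$: either $u\le u_0\le ka$, or $u>u_0$ and
$u\le a\,g(u)\le ka$. The expectation is therefore at most $C(ka)/k\le C(a)$.
\end{proof}

\section{Lower and upper bounds for the BH FDR}\label{sec:bounds}

We now bound each term of \eqref{eq:fdr}. The two computations that follow prove
Theorem~\ref{thm:main}, which is stated after them. Fix $i\in\cI_0$ and write
$F=F_{\tau_i}$, so that $P_i=F(U)$.

\medskip\noindent\emph{Upper bound, for $z$- and $t$-tests.}
Put $a=F^{-1}(\alpha)/d$. Concavity gives $F(ra)\ge(r/d)F(da)=r\alpha/d$ for
$0\le r\le d$, so $P_i\le R\alpha/d$ implies $U\le aR$. By Lemma~\ref{lem:cond},
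given $W$, the count $R$ is a nonincreasing function of $U$. Hence
Lemma~\ref{lem:count} yields $\E(D_i\mid W)\le C_W(a)$, and \eqref{eq:average}
gives
\begin{equation}\label{eq:upper}
\E(D_i)\le F(a).
\end{equation}

\noindent\emph{Lower bound, for $z$-tests.}
Put $b=F^{-1}(\alpha/d)\le\alpha/d$. Let $K\in\{1,\ldots,d\}$ be the value of
$R$ when $P_i$ is replaced by $0$. It is a function of $W=\bs X_{-i}$, and
$R\le K$. If $U\le Kb$, then $P_i\le F(Kb)\le KF(b)=K\alpha/d$. In that case the
replacement does not change $\#\{j:P_j\le K\alpha/d\}$, so $R=K$ and $D_i=1/K$.
Hence $\E(D_i\mid W)\ge C_W(Kb)/K\ge C_W(db)/d$, and \eqref{eq:average} gives
\begin{equation}\label{eq:lower}
\E(D_i)\ge F(db)/d.
\end{equation}

Summing \eqref{eq:upper} and \eqref{eq:lower} over $\cI_0$, and recalling that
$F_1$ is the identity, we obtain Theorem~3.1 of \citet{GS26}.

\begin{theorem}\label{thm:main}
Let $\bs\mu\in\mathbb R^d$, let $\bs\Sigma$ be a positive definite correlation
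matrix, and let $\alpha\in(0,1)$. The level-$\alpha$ BH procedure applied to
two-sided $z$-tests satisfies
\begin{equation}\label{eq:z}
\frac1d\sum_{i\in\cI_0}G_{\tau_i}\left\{d\,G_{\tau_i}^{-1}
\left(\frac\alpha d\right)\right\}
\le\FDR_{\BH}\le
\sum_{i\in\cI_0}G_{\tau_i}\left\{\frac1d\,G_{\tau_i}^{-1}(\alpha)\right\}.
\end{equation}
Applied to two-sided $t$-tests with any $\nu>0$, it satisfies
\begin{equation}\label{eq:t}
\FDR_{\BH}\le
\sum_{i\in\cI_0}H_{\tau_i}\left\{\frac1d\,H_{\tau_i}^{-1}(\alpha)\right\}.
\end{equation}
When $\bs\Sigma=\bs I_d$, all three bounds equal $|\cI_0|\alpha/d$, which by
\eqref{eq:z} is the exact FDR for independent $z$-tests.
\end{theorem}

\begin{remark}\label{rem:strict}
The exactness in the last sentence concerns independent $p$-values. The
$t$-statistics share $V$ even when $\bs\Sigma=\bs I_d$, and \eqref{eq:t} is then
strict whenever $d\ge2$ and $\cI_0\ne\emptyset$. To see this, fix $i\in\cI_0$.
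Here $m=0$, so $U=P_i$ is uniform given $W$, and $\E(D_i\mid W)\le\alpha/d$.
With positive probability,
\[
0<X_j^2<\frac{q(\alpha)\,S}{1+q(\alpha/d)}\qquad\text{for all }j\ne i.
\]
For such $W$, if $U>\alpha/d$ then all the other $p$-values exceed $\alpha$, so
$D_i=0$. As $U\downarrow0$, we have $V\downarrow0$ and all the $p$-values tend
to $0$, so $D_i=1/d<1$ for all small $U$. Since $D_i\le1$ always,
$\E(D_i\mid W)<\alpha/d$ for these $W$. This also shows that the lower bound in
\eqref{eq:z} does not carry over to $t$-tests with $H_{\tau_i}$ in place of
$G_{\tau_i}$.
\end{remark}

\section{Shifted procedures and unknown correlations}\label{sec:shifted}

The FDR guarantees for shifted procedures follow by changing the constant $a$ in
the proof of \eqref{eq:upper}. Note first that $F_\tau$ is concave for every
$\tau\in(0,1]$: apply \eqref{eq:average} to a centered bivariate model with
correlation $\sqrt{1-\tau}$. Its inverse is therefore convex.

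\begin{theorem}\label{thm:shifted}
In either setting of Section~\ref{subsec:setting}, let $s_1,\ldots,s_d\in(0,1]$
and $\widetilde\alpha\in(0,1)$. The BH procedure at level $\widetilde\alpha$
applied to $F_{s_j}^{-1}(P_j)$, $j=1,\ldots,d$, satisfies
\[
\FDR\le
\sum_{i\in\cI_0:\,s_i\le\tau_i}F_{s_i}\left(\frac{\widetilde\alpha}{d}\right)
+\sum_{i\in\cI_0:\,s_i>\tau_i}
F_{\tau_i}\left\{\frac1d\,F_{\tau_i/s_i}^{-1}(\widetilde\alpha)\right\}.
\]
\end{theorem}

\begin{proof}
Fix $i\in\cI_0$, let $\widetilde R$ be the number of rejections, and put
$h=F_{s_i/\tau_i}=F_{\tau_i/s_i}^{-1}$. Then $H_i$ is rejected exactly when
$U\le h(\widetilde R\widetilde\alpha/d)$. If $s_i\le\tau_i$, then $h$ is concave,
and we take $a=h(\widetilde\alpha/d)$. Otherwise $h$ is convex, and we take
$a=h(\widetilde\alpha)/d$. In both cases $h(r\widetilde\alpha/d)\le ra$ for
$r=0,\ldots,d$, so rejection of $H_i$ implies $U\le a\widetilde R$. The shifts
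are increasing, so by Lemma~\ref{lem:cond}, given $W$, the count $\widetilde R$
is a nonincreasing function of $U$. Lemma~\ref{lem:count} and \eqref{eq:average}
bound the contribution of $H_i$ to the FDR by $F_{\tau_i}(a)$, which is the
stated term.
\end{proof}

A common shift $s_j=\tau$ gives the generalized shifted BH bound of
\citet{GS25}, recalled as Theorem~2.8 in \citet{GS26}. The choice $s_j=\tau_j$
gives the guarantee of \citet{Sarkar23} and \citet{SZ25} for the procedure known
as SBH-1.

Now consider $z$-tests in which the correlation matrix $\bs\Sigma$ is unknown,
and a Wishart matrix $\bs A\sim W_d(n,\bs\Sigma)$ with $n\ge d$ is observed
independently of $\bs X$. The following procedure and its guarantee are
Definition~4.1 and Theorem~4.2 of \citet{GS26}.

\begin{definition}[Confidence-bound shifted BH]\label{def:cb}
Fix $\beta\in(0,\alpha)$ and positive $\beta_1,\ldots,\beta_d$ with sum at most
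$\beta$. Let $c_j$ be the upper $\beta_j$-quantile of $\chi^2_{n-d+1}$, and put
$L_j=1/\{c_j(\bs A^{-1})_{jj}\}$. Let $u_L$ solve
$\sum_{j=1}^dG_{L_j}(u_L)=\alpha-\beta$. Apply the step-up procedure with
critical constants $ru_L$, $r=1,\ldots,d$, to the values $G_{L_j}^{-1}(P_j)$.
\end{definition}

\begin{theorem}\label{thm:cb}
The procedure of Definition~\ref{def:cb} has $\FDR\le\alpha$.
\end{theorem}

\begin{proof}
We split on the coverage event, as \citet{GS26} do. A standard property of the
Wishart distribution is that $1/(\bs A^{-1})_{jj}\sim\tau_j\chi^2_{n-d+1}$
\citep{Anderson03}. Thus $\Prb(L_j>\tau_j)=\beta_j$, and the event
$\mathcal E=\{L_j\le\tau_j\text{ for all }j\}$ has probability at least
$1-\beta$. On $\mathcal E$ we have $G_{L_j}(u)\ge u$, so
$du_L\le\alpha-\beta<1$. Conditioning on $\bs A$ does not change the law of
$\bs X$. On $\mathcal E$, Theorem~\ref{thm:shifted} with $s_j=L_j$ and
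$\widetilde\alpha=du_L$ therefore bounds the conditional FDR by
$\sum_{i\in\cI_0}G_{L_i}(u_L)\le\alpha-\beta$. Off $\mathcal E$ the conditional
FDR is at most $1$, so $\FDR\le(\alpha-\beta)+\beta$.
\end{proof}

\begin{remark}
\citet{GS26} present the unit diagonal of $\bs\Sigma$ in this setting as a
normalization. We list it as a hypothesis because the procedure uses
$P_j=\barPsi(X_j^2)$, which presumes standardized coordinates. The hypothesis
cannot simply be dropped. For $d=1$ the procedure rejects exactly when
$P_1\le\alpha-\beta$, whatever $\bs A$ is, and the null probability of this
event tends to $1$ as the variance of $X_1$ grows.
\end{remark}

\section{Discussion}\label{sec:discussion}

In the proof of Theorem~\ref{thm:main}, the Gaussian model enters only through
Lemma~\ref{lem:cond}. The upper bound therefore holds in any model in which each
null $p$-value is uniform and has a continuous, strictly increasing transform
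$U$ with the two conditional properties of that lemma. The marginal distribution
function of $U$ then plays the part of the shift function.

The upper bound also uses little about the BH procedure. It needs only that a
rejected $p$-value is at most $R\alpha/d$, and that the number $R$ of rejections
is nonincreasing in the $p$-values. It thus applies unchanged to every procedure
that is self-consistent and monotone in this sense \citep{BR08}, including the
step-down procedure with the BH critical constants.

The argument does rely on the variance estimate being common to all coordinates,
as it is in the theorem of \citet{GS26}. When each coordinate is studentized by
its own estimate, \citet{Wei26} gives bounds that are uniform over covariance
matrices. Whether a conditioning argument of the present kind gives
covariance-specific bounds in that setting is a natural next question.

\end{document}
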